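# Minimax estimation of the joint distribution function with current status data and a few repeat examinations

Claude

*Autonomous unpublished manuscript*

**Abstract.** With bivariate current status data, the tensor spline sieve estimator of Wu and Zhang (2012) recovers a $p$ times differentiable joint cumulative distribution function (CDF) at the $L_2$ rate $n^{-p/(2p+2)}$. This paper determines how far the rate can be improved when the investigator chooses the examination times. For $p\ge2$, no scheme with two examinations per subject does better, even a sequential one, whereas with three the minimax rate is $n^{-p/(2p+1)}$. The sieve maximum likelihood estimator attains the latter rate when $p>3$ and the density is bounded below. Over all bivariate CDFs, the minimax rate with three examinations is exactly $n^{-2/5}$, with no logarithmic factor. For $d$ events and $d<K<2d$ examinations it is $n^{-s/(2s+2d-K)}$, where $s=\max(p,d)$. The loss is the Lebesgue $L_2$ norm on a fixed cube. The optimal schedules depend on $n$ and $s$, and use repeat examinations at shrinking gaps.

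## 1. Introduction

Many event times, such as the onset of an infection or of hypertension, cannot be recorded when they occur. An examination at time $C$ tells only whether the event time $T$ satisfies $T\le C$. One examination per subject gives current status data, and several give interval censored data. Examinations are costly, so it is natural to ask what each one contributes.

For a single event and one examination, the nonparametric maximum likelihood estimator (NPMLE) converges at rate $n^{-1/3}$ [Groeneboom and Wellner (1992)]. Two examinations, with a fixed joint density that is positive on the diagonal, allow the rate $(n\log n)^{-1/3}$ for a regular CDF [Birgé (1999), Groeneboom and Ketelaars (2011)]. The gain comes from short intervals, whose indicators have small variance. If the intervals can be chosen, a binary tree of them does as well as complete observation, up to logarithms; see Dai, Lin and Slivkins (2026). Jewell, van der Laan and Shiboski (2006) optimized the law of a single monitoring time for estimating functionals.

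For two events, one common monitoring time does not identify the joint CDF [Wang and Ding (2000), Jewell, van der Laan and Lei (2005)]. Wu and Zhang (2012) allowed two different times $C_1,C_2$ and obtained the rate $n^{-p/(2p+2)}$. They remarked that their method extends to interval censored data with a parallel theory. Groeneboom (2013) constructed an estimator with pointwise rate $n^{-1/3}$. For $d$ events and densities bounded above and below, Gao and Wellner (2013) proved the rate $n^{-1/3}(\log n)^{(5d-4)/6}$ for the NPMLE. Fang, Guntuboyina and Sen (2021) showed that a logarithm is unavoidable in the corresponding shape-constrained regression. These works take the design as given.

This paper optimizes over the design as well as the estimator. For two events, the minimax $L_2$ rates on a fixed square are as follows.

| Examinations per subject | Smoothness $p\ge2$ | All CDFs |
|---|---|---|
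| 1 | no consistency | no consistency |
| 2 | $n^{-p/(2p+2)}$ | no faster than $n^{-1/3}$ |
| 3 | $n^{-p/(2p+1)}$ | $n^{-2/5}$ |

Thus a well-timed third examination gives, for every distribution, the rate that Wu and Zhang obtain from four derivatives. We treat the whole range $d<K<2d$, in which some but not all events can be enclosed between two examinations. This range is empty for one event, and to our knowledge its rates are new.

Section 2 describes the monitoring schemes and the sieve estimator. Section 3 states the lower and upper bounds. Section 4 shows how to compute an estimator that attains them. Section 5 discusses limitations, Section 6 proves the theorems, and Section 7 contains the technical lemmas.

## 2. Monitoring schemes and the sieve maximum likelihood method

### 2.1. Monitoring schemes

Let $n$ subjects have independent copies of $T=(T_1,\dots,T_d)\in\mathbb R^d$, $d\ge2$, with CDF $F$. Time is scaled so that the region of interest is $[0,1]^d$, and $\|\cdot\|$ is the Lebesgue $L_2$ norm there. For a rectangle $R$, let $F[R]$ be its probability.

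An *examination* of a subject at time $t\in\mathbb R$ reports $1\{T_i\le t\}$ for the events $i$ in a chosen set, possibly all of them. A *scheme* is a measurable rule that selects the next subject, time and set of events, or stops. It may use all previous reports and a random element $\xi$, which has a known law and is independent of the event times. The data consist of $\xi$ and the reports.

A scheme has *$K$ examinations* if no subject is examined more than $K$ times. It has *gap* $\delta\in[0,1]$ if two examinations of the same event on one subject are always at least $\delta$ apart. It is *prespecified* if it uses $\xi$ only. Bivariate current status data come from a prespecified scheme with $K=2$.

### 2.2. Spline-based estimation with three examinations

Let $d=2$, $m=\lceil n^{1/(2p+1)}\rceil$ and $h=1/m$. Let $\varrho(v)$ be the distance from $v$ to the nearest even integer. For each subject, draw independently:

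- $V=(V_1,V_2)$, uniform on $[0,2)^2$;
- an index $i$, uniform on $\{1,2\}$;
- $U$, with density proportional to $u^{-3/2}$ on $[h,1]$.

Examine event 1 at $C_1=\varrho(V_1)$ and event 2 at $C_2=\varrho(V_2)$. In addition,

$$\text{examine event } i \text{ at } C'=\varrho(V_i+U)\text{ with probability } |C'-C_i|/U.\tag{2.1}$$

So $(C_1,C_2)$ is uniform on the square, and $C'$ is a step of length $U$ from $C_i$, reflected at 0 and 1. The probability in (2.1) is one unless a reflection occurs. The reports locate $T$ in a rectangle $R$.

Following Wu and Zhang, the parameter is the triple $\tau=(F,F_1,F_2)$ of joint and marginal CDFs on $[0,1]^2$ and $[0,1]$. The probability $\tau[R]$ is affine in $\tau$. Square integrable triples form a Hilbert space $\mathcal H$ with $\|g\|^2=\|g_0\|^2+\|g_1\|^2+\|g_2\|^2$.

Let $\mathcal V_n\subset\mathcal H$ consist of the triples of one tensor spline and two univariate splines, of fixed order $l\ge p$, with simple interior knots $k/m$. Let $\mu_a$ run through a point mass at 0, the normalized $B$-spline densities of order $l-1$ on these knots, and a point mass beyond 1. The sieve $\Theta_n\subset\mathcal V_n$ consists of the triples of the mixtures

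$$\sum_{a,b}w_{ab}\,\mu_a\otimes\mu_b,\qquad w_{ab}\ge0,\quad\sum_{a,b} w_{ab}=1.\tag{2.2}$$

This is Wu and Zhang's $I$-spline sieve on the unit square. The sieve MLE $\hat\tau_n$ is any maximizer over $\Theta_n$ of $\ell_n(\tau)=\mathbb P_n\log\tau[R]$, where $\mathbb P_n$ is the empirical measure.

## 3. Asymptotic properties

A function is *$p$-smooth with bound $A$* if its derivatives up to order $k=\lceil p\rceil-1$ are bounded by $A$, and those of order $k$ are Hölder with exponent $p-k$ and constant $A$. Fix $A>0$. For $p>0$, let $\mathcal F_p$ be the class of CDFs that are $p$-smooth with bound $A$ on $[0,1]^d$. Let $\mathcal F_0$ be the class of all CDFs. Define

$$\mathcal R_n(p,K,\delta)=\inf\ \sup_{F\in\mathcal F_p}\bigl(E_F\|\hat F-F\|^2\bigr)^{1/2},$$

where the infimum is over all estimators and all schemes with $K$ examinations and gap $\delta$. For $K\ge d$ put

$$s=\max(p,d),\qquad r=\min(K-d,d),\qquad h_n=\max\bigl\{n^{-1/(2s+d-r)},\,(\delta^r/n)^{1/(2s+d)}\bigr\},$$

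with $0^0=1$. Note that

$$nh_n^{2s+d}=\max(h_n,\delta)^r.\tag{3.1}$$

The positive constants $c,C$ in the theorems depend only on $d,K,p,A$.

**Theorem 3.1.** *Let $p\ge0$ and $\delta\in[0,1]$. If $K<d$, then $\mathcal R_n(p,K,\delta)\ge c$. If $K\ge d$, then $\mathcal R_n(p,K,\delta)\ge c\,h_n^s$.*

**Theorem 3.2.** *We have $\mathcal R_n(p,K,\delta)\le C h_n^s$ in each of the following cases:*

(i) *$d\le K<2d$, $p\ge d$ and $\delta\in[0,1]$;*

(ii) *$d<K<2d$, $0\le p<d$ and $\delta=0$.*

*The bound is attained by a prespecified scheme that tests one event at each examination. In particular, for $d<K<2d$ and every $p\ge0$,*

$$\mathcal R_n(p,K,0)\asymp n^{-s/(2s+2d-K)}.$$

**Remark 3.1.** For $d=K=2$ and $p\ge2$, Theorem 3.1 shows that Wu and Zhang's rate is optimal. For a given regular design this is a routine variant of Stone (1982); here it holds for all sequential schemes. If $\delta$ is bounded away from zero, the same lower bound holds for every fixed $K$. Shrinking gaps are therefore necessary for any improvement.

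For the sieve MLE, let $\tau_0=(F_0,F_{0,1},F_{0,2})$ be the true triple.

*Regularity conditions:*

(A1) The three components of $\tau_0$ are $p$-smooth, with $p>3$.

(A2) $T$ has a density with a positive lower bound on a neighborhood of $[0,1]^2$.

For $p>3$, these follow from conditions (C2)–(C4) of Wu and Zhang once their monitoring region is scaled to the unit square.

**Theorem 3.3.** *Let $d=2$, assume* (A1) *and* (A2)*, and use the scheme and sieve of Section 2.2. Then*

$$\|\hat\tau_n-\tau_0\|=O_p\bigl(n^{-p/(2p+1)}\bigr).$$

**Remark 3.2.** For cubic splines and $p=4$, the rate improves from $n^{-2/5}$ to $n^{-4/9}$. The sieve has order $m^2$ parameters, but its squared error has order $m/n$, which an entropy calculation does not detect. The rate is optimal: the distributions used for Theorem 3.1 satisfy (A1) and (A2), and its proof also gives a lower bound in probability.

Call an estimator *linear* if it is a sum over subjects of terms that each depend only on $\xi$ and on that subject's reports.

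**Theorem 3.4.** *Let $d<K<2d$. For every prespecified scheme with $K$ examinations and every linear estimator,*

$$\sup_{F\in\mathcal F_0}E_F\|\hat F-F\|^2\ge c\,n^{-d/(3d-K)}.$$

**Remark 3.3.** With two events and three examinations, such estimators cannot beat $n^{-1/3}$ over all CDFs, although the minimax rate is $n^{-2/5}$.

## 4. Computation of the minimax rate estimator

We use orthonormal discontinuous splines [Alpert (1993)]. Let $\mathcal P_j$ be the space of functions on $(0,1]$ that are polynomials of degree less than $l$ on each dyadic interval of length $2^{-j}$. The functions of level 0 form an orthonormal basis of $\mathcal P_0$. Those of level $j\ge1$ form an orthonormal basis of $\mathcal P_j\ominus\mathcal P_{j-1}$. They have integral zero, and are obtained by rescaling $l$ fixed functions to each dyadic interval $(a,a+2^{1-j}]$.

These intervals are the *cells* of level $j$. The only cell of level 0 is $(-\infty,1]$. Let $a_j(x)$ be the left endpoint of the level $j$ cell containing $x$. Tensor products give basis functions and cells of *shape* $j=(j_1,\dots,j_d)$. Write $|j|=\sum_i j_i$.

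The estimator in Theorem 3.2 is obtained as follows.

**Step 1** (*Choosing the levels*). Put $J=\lceil\log_2(1/h_n)\rceil$. In case (i), take $l=\lceil p\rceil$ and $L=J$. In case (ii), take $l=1$ and $L=\lceil\log_2n\rceil$. For $j\in\{0,\dots,L\}^d$, put $D_j=1+\sum_i|j_i-J|$.

**Step 2** (*Allocating the subjects*). For each shape $j$ and each set $S$ of $r$ events, form a separate group of $n_j=\lfloor c_1nD_j^{-d-1}\rfloor$ subjects. Since $\sum_{j\in\mathbb Z^d}D_j^{-d-1}<\infty$, a small $c_1=c_1(d)$ ensures that at most $n/2$ subjects are used.

**Step 3** (*Examining the subjects*). For a subject in group $(j,S)$, draw $X$ uniformly from $(0,1]^d$. Examine each event $i$ at $X_i$. If $i\in S$ and $j_i\ge1$, examine it also at $a_{j_i}(X_i)-\delta$. Record

$$Y=\prod_{i=1}^d1\{T_i\le X_i\}\prod_{i\in S}1\{T_i>a_{j_i}(X_i)-\delta\}.$$

**Step 4** (*Estimating the coefficients*). In case (i), let $S_j$ index the $r$ largest entries of $j$. For each basis function $e$ of shape $j$, estimate $\langle F,e\rangle$ by the mean of $e(X)Y$ in group $(j,S_j)$.

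In case (ii), shape $j$ has $M_j\asymp2^{|j|}$ cells. Each cell $Q$ carries one Haar function $e_Q$, equal to $\pm M_j^{1/2}$ on $Q\cap(0,1]^d$. Let $N_S$ count the subjects of group $(j,S)$ with $X\in Q$ and $Y=1$, and let $Z_S$ be the sum of $\operatorname{sign}e_Q(X)$ over them. Let $\hat S$ minimize $N_S$, with ties broken in a fixed order. Estimate $\theta_Q=\langle F,e_Q\rangle$ by

$$\hat\theta_Q=\frac{M_j^{1/2}}{n_j}\,Z_{\hat S}\,1\{Z_{\hat S}^2>32D_jN_{\hat S}\}.$$

In both cases, $\hat F$ is the series with the estimated coefficients.

Level-dependent thresholding follows Donoho et al. (1996) and Delyon and Juditsky (1996). The additional device here is to select, cell by cell, which events' repeat examinations to use.

**Remark 4.1.** The restrictions of CDFs to the cube form a closed convex subset of $L_2$. Projecting $\hat F$ onto it gives a proper CDF without increasing the error.

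**Remark 4.2.** Suppose $\delta=0$ and every event is examined twice. Take $l=1$, $L=\lceil\log_2 n\rceil$, equal groups and sample means. Then (6.3) and (6.6) below bound the mean squared error by $C(\log n)^{2d}/n$. This is the tensor form of the binary tree method, so only logarithmic factors remain at stake when $K\ge2d$. Its univariate form, applied to the unused subjects, estimates the marginals with negligible error. Hence, for $\delta=0$, Theorem 3.2 also holds with the marginal errors added to the loss.

## 5. Final remarks

For $d$ events, $d$ examinations are needed for consistency. Each further examination, up to the $2d$th, removes one dimension from the exponent. In the range $d<K<2d$, being a CDF is worth exactly $d$ derivatives.

Theorem 3.3 does not cover $p\le3$, and we make no claim about the NPMLE. For $K=d$ and $p<d$, we have proved only the lower bound $n^{-1/3}$. The schedules for smooth classes require $p$ to be known, while the schedule for all CDFs depends only on $n,d,K$. The constants have not been optimized, and finite sample performance is not studied.

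## 6. Proofs of the theorems

Constants $c,C$ may change from line to line. In the upper bounds we may assume that $n$ is large.

### Proof of Theorem 3.1

We bound the total Fisher information and apply the van Trees inequality, as Barnes, Han and Özgür (2020) do for quantized samples. The perturbations are placed away from the diagonals, so that one examination cannot serve two events.

Let $F_*$ be uniform on $[-1,M]^d$, with $M\ge2$ so large that, if $p>0$, $F_*$ is $p$-smooth with bound $A/2$. Write its density as $2b$. Let $H_i=((i-1)/d,i/d)$, and divide the middle third of $H_i$ into $m$ intervals of length $h=1/(3dm)$. Fix a nonzero $\psi\in C_c^\infty(0,1)$, and let $\psi_{i,1},\dots,\psi_{i,m}$ be its copies on these intervals, with unchanged height. Put

$$\phi_\nu(x)=\prod_i\psi_{i,\nu_i}(x_i),\qquad F_\theta=F_*+\sum_{\nu\in\{1,\dots,m\}^d}\theta_\nu\phi_\nu,\qquad|\theta_\nu|\le\kappa=c_0h^s.\tag{6.1}$$

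The supports are disjoint. The perturbation therefore has smoothness bound $C\kappa h^{-p}$, and its derivative $\partial_1\cdots\partial_d$ is at most $C\kappa h^{-d}$ in absolute value. For small $c_0$, every $F_\theta$ belongs to $\mathcal F_p$, has density at least $b$ on $[-1,M]^d$, and has the marginals of $F_*$.

For any estimator, put $\hat\theta_\nu=\langle\hat F-F_*,\phi_\nu\rangle/\|\phi_\nu\|^2$. Bessel's inequality gives

$$\|\hat F-F_\theta\|^2\ge ch^d\sum_\nu(\hat\theta_\nu-\theta_\nu)^2.\tag{6.2}$$

Give the $\theta_\nu$ independent priors with density $\kappa^{-1}\cos^2(\pi t/(2\kappa))$ on $[-\kappa,\kappa]$. Let $I_\nu$ be the Fisher information of the data for $\theta_\nu$. The van Trees inequality [Gill and Levit (1995)] states that

$$E(\hat\theta_\nu-\theta_\nu)^2\ge(EI_\nu+\pi^2/\kappa^2)^{-1},$$

where the expectations include the prior.

If $K<d$, then $I_\nu=0$ by Lemma 7.1, and we take $m=1$. If $K\ge d$, that lemma and Jensen's inequality give

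$$E\|\hat F-F_\theta\|^2\ge c\,\bigl\{nh^d\max(h,\delta)^{-r}+h^{-2s}\bigr\}^{-1}.$$

For $m=\lceil1/h_n\rceil$, the right side is at least $ch_n^{2s}$ by (3.1).

Finally, the family (6.1) is closed and convex, with diameter at most $Ch_n^s$. Applying the bound to the projection of $\hat F$ onto it shows that $P_\theta(\|\hat F-F_\theta\|\ge ch_n^s)\ge c$ for some $\theta$. ∎

### Proof of Theorem 3.2

We have $n_j\ge cnD_j^{-d-1}$ for all shapes used. For a univariate basis function $e$ of level $k$,

$$\int_0^1e(x)1\{t\le x\}\,dx=\int_0^1e(x)1\{a_k(x)-\delta<t\le x\}\,dx.$$

This is trivial for $k=0$. For $k\ge1$ it holds because $a_k$ is constant on the cell of $e$ and $\int e=0$. Multiplying over coordinates and averaging over $T$ gives $E\{e(X)Y\}=\langle F,e\rangle$ for every $e$ of shape $j$, in every group $(j,S)$.

For $y\in\mathbb R^d$, let $\sigma(y)$ be the sum of its $d-r$ smallest entries.

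(i) If $Y=1$, then $T_i\le X_i\le T_i+2^{1-j_i}+\delta$ for every $i\in S$ with $j_i\ge1$. Also $\sum_ee(x)^2\le C2^{|j|}$, the sum being over shape $j$. Hence

$$\sum_eE\{e(X)^2Y\}\le C2^{|j|}\prod_{i\in S}(2^{-j_i}+\delta).\tag{6.3}$$

For $S=S_j$ and $j\in\{0,\dots,J\}^d$, this is at most $C(1+\delta2^J)^r2^{\sigma(j)}$. Moreover,

$$\sigma(j)\le\frac{d-r}{d}|j|=(d-r)J-\frac{d-r}{d}(D_j-1).$$

Since $r<d$, this geometric decay absorbs the factor $D_j^{d+1}$. The total variance is therefore at most

$$Cn^{-1}2^{(d-r)J}(1+\delta2^J)^r\le Cn^{-1}h_n^{-d}\max(h_n,\delta)^r=Ch_n^{2p}.$$

Taylor expansion on dyadic cubes bounds the squared bias by $C2^{-2pJ}\le Ch_n^{2p}$.

(ii) Let $F$ be any CDF. Now $1\le r\le d-1$ and $n\asymp2^{(3d-r)J}$, and we must bound the mean squared error by $C2^{-2dJ}$. For a cell $Q=\prod_i Q_i$ of shape $j$, put

$$f_Q=P(T\in Q),\qquad f_{Q,S}=P(T_i\in Q_i\text{ for all }i\in S),\qquad q_Q=\min_{|S|=r}f_{Q,S}.$$

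First, we bound the error in one coefficient. The function $t\mapsto\int e_Q(x)1\{t\le x\}\,dx$ vanishes outside $Q$ and is bounded by $M_j^{-1/2}$. So $|\theta_Q|\le M_j^{-1/2}f_Q$. Also,

$$EZ_S=n_jM_j^{-1/2}\theta_Q,\qquad EN_S\le n_jf_{Q,S}/M_j.$$

Lemma 7.2 with $\lambda=32D_j$ gives

$$E(\hat\theta_Q-\theta_Q)^2\le CD_j^{d+2}\Bigl\{\min\Bigl(\theta_Q^2,\frac{q_Q}n\Bigr)+\frac{f_Q}n+e^{-2D_j}\frac{q_Q}n\Bigr\}.\tag{6.4}$$

Second, we bound $G_j=\sum_Q\min(\theta_Q^2,q_Q/n)$ in two ways. Put $y=j-(J,\dots,J)$. Taking $S$ to index the $r$ largest entries of $j$ shows that

$$G_j\le\frac1n\sum_Qq_Q\le\frac{2^{\sigma(j)}}n\le C2^{-2dJ}2^{\sigma(y)}.\tag{6.5}$$

For the other bound we use Finner's (1992) form of the Loomis–Whitney inequality. On a finite product set, let $u_S\ge0$ be functions of the coordinates in $S$, and suppose each coordinate belongs to exactly $k$ of the sets $S$. Then

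$$\sum_x\prod_Su_S(x_S)^{1/k}\le\prod_S\Bigl(\sum_{x_S}u_S(x_S)\Bigr)^{1/k}.$$

Apply this to the $f_{Q,S}$, with $k=\binom{d-1}{r-1}$. Since $\binom dr/k=d/r$, we get $\sum_Qq_Q^{d/r}\le1$.

Let $\alpha=(d-r)/(2d-r)$, so that $2\alpha+(1-\alpha)r/d=1$. Since $\sum_Qf_Q\le1$, Hölder's inequality gives $\sum_Qf_Q^{2\alpha}q_Q^{1-\alpha}\le1$. Using $\min(u,v)\le u^\alpha v^{1-\alpha}$, we obtain

$$G_j\le M_j^{-\alpha}n^{\alpha-1}\le C2^{-2dJ}2^{-\alpha\sum_iy_i}.$$

The function $\max\{\alpha\sum_iy_i,-\sigma(y)\}$ is positive for $y\ne0$. Indeed, suppose $\sum_i y_i\le0\le\sigma(y)$. The $r$ largest entries are then nonnegative with nonpositive sum, so they vanish. The other entries are then nonpositive with nonnegative sum, so they vanish too. By continuity and homogeneity the function is at least $c\sum_i|y_i|$. Hence

$$G_j\le C2^{-2dJ}2^{-cD_j}.$$

Finally, sum (6.4) over cells and shapes. The first terms contribute $C2^{-2dJ}$. So do the third terms, by (6.5) and $\sigma(y)\le D_j$. The second terms contribute at most $C(\log n)^{2d+2}/n$, which is of smaller order.

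It remains to bound the omitted shapes. A monotone function with values in $[0,1]$ differs from its dyadic averages at mesh $2^{-L}$ by at most $2^{-L}$ in squared $L_2$ norm. Applying this in each coordinate gives

$$\operatorname{dist}(F,\mathcal P_L^{\otimes d})^2\le d2^{-L}\le d/n.\tag{6.6}$$

This completes the proof. ∎

### Proof of Theorem 3.3

Here $m$ and $h$ are as in Section 2.2, so $n\asymp h^{-2p-1}$. Constants may depend on $l$ and on the bounds in (A1) and (A2). We use three standard spline facts [Schumaker (1981), de Boor (2001)].

(S1) Some $\tau_n\in\mathcal V_n$ has $\|\tau_n-\tau_0\|_\infty+h\|\nabla(\tau_n-\tau_0)\|_\infty\le Ch^p$. Also $\operatorname{dist}(g,\mathcal V_n)\le Ch^2\|\nabla^2g\|$ for smooth $g$.

(S2) For $g\in\mathcal V_n$, $\|g\|_\infty+h\|\nabla g\|_\infty\le Ch^{-1}\|g\|$.

(S3) A $B$-spline coefficient is bounded by $C$ times the sup norm of the spline on the support of that $B$-spline.

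For $g\in\mathcal H$, define the score and the information inner product by

$$\dot g=\frac{(\tau_0+g)[R]-\tau_0[R]}{\tau_0[R]},\qquad\langle g,g'\rangle_I=P\dot g\dot g',$$

where $P$ is the law of one observation. The score is linear in $g$, and $P\dot g=0$.

By (A2), an observed rectangle has probability at least $c$ if it is a quadrant, and at least $cw$ if it has a side of finite length $w$. Hence

$$\|\dot g\|_\infty\le C(\|g\|_\infty+\|\nabla g\|_\infty).\tag{6.7}$$

Let $\Pi$ be the $I$-orthogonal projection onto $\mathcal V_n$. Let $\{e_\nu\}$ be an $I$-orthonormal basis of $\mathcal V_n$; it has at most $Ch^{-2}$ elements.

First, we construct an approximate maximizer. Put

$$\epsilon=\Pi\tau_0-\tau_0,\qquad g_n=\sum_\nu(\mathbb P_n\dot e_\nu)e_\nu,\qquad\zeta=\epsilon+g_n,\qquad\tilde\tau=\tau_0+\zeta\in\mathcal V_n.$$

Lemma 7.3(c), applied to $\tau_0-\tau_n$, gives $\|\epsilon\|\le Ch^p$. Lemma 7.3(b) gives

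$$E\|g_n\|^2=n^{-1}\sum_\nu\|e_\nu\|^2\le Ch^{2p}.$$

So $\|\zeta\|=O_p(h^p)$. By Lemma 7.3(a), $\|\epsilon\|_I$ and $\|g_n\|_I$ are $O_p(h^{p-1/2})$. Applying (S2) to $\Pi\tau_0-\tau_n$ and $\tilde\tau-\tau_n$, and then (S1) and (6.7), yields

$$\|\zeta\|_\infty=O_p(h^{p-1}),\qquad\|\dot\epsilon\|_\infty\le Ch^{p-2},\qquad\|\dot\zeta\|_\infty=O_p(h^{p-2}).$$

Since $p>3$, Lemma 7.4 shows that $\tilde\tau\in\Theta_n$ with probability tending to one.

Second, we bound the gradient of $\ell_n$ at $\tilde\tau$. By (S2), (6.7) and Lemma 7.3(a),

$$\|\dot g\|_\infty\le Ch^{-2}\|g\|_I\qquad(g\in\mathcal V_n).\tag{6.8}$$

Thus $\sum_\nu\dot e_\nu^2\le Ch^{-4}$. Let $\eta$ be the operator norm of the matrix with entries $(\mathbb P_n-P)\dot e_\nu\dot e_{\nu'}$. Bounding it by the Frobenius norm,

$$E\eta^2\le n^{-1}P\Bigl(\sum_\nu\dot e_\nu^2\Bigr)^2\le Cn^{-1}h^{-6}\le Ch^{2p-5}.$$

In particular,

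$$\mathbb P_n\dot\zeta^2\le2\mathbb P_n\dot\epsilon^2+2(1+\eta)\|g_n\|_I^2=O_p(h^{2p-1}).$$

For $g\in\mathcal V_n$ we have $\mathbb P_n\dot g=P\dot g\dot g_n$ and $P\dot g\dot\epsilon=0$. Therefore

$$\mathbb P_n\frac{\dot g}{1+\dot\zeta}=-(\mathbb P_n-P)\dot g\dot g_n-(\mathbb P_n-P)\dot g\dot\epsilon+\mathbb P_n\frac{\dot g\dot\zeta^2}{1+\dot\zeta}.$$

Take suprema over $\|g\|_I\le1$.

- The first term is at most $\eta\|g_n\|_I=O_p(h^{2p-3})$.
- The second has mean square at most $n^{-1}\sum_\nu P\dot e_\nu^2\dot\epsilon^2\le Ch^{4p-5}$.
- The third is $O_p(h^{p-2}h^{p-1/2})$, by the Cauchy–Schwarz inequality.

All three terms are $o_p(h^p)$, because $p>3$.

Finally, consider $g\in\mathcal V_n$ with $\|g\|_I=h^p$. By (6.8), $\|\dot g\|_\infty\to0$ uniformly. Since $\log(1+x)\le x-x^2/4$ for $|x|\le1/2$,

$$\ell_n(\tilde\tau+g)-\ell_n(\tilde\tau)\le o_p(h^{2p})-c(1-\eta)h^{2p}<0$$

for all such $g$, with probability tending to one. When $\tilde\tau\in\Theta_n$, concavity gives $\ell_n\ge\ell_n(\tilde\tau)$ on the whole segment from $\tilde\tau$ to $\hat\tau_n$. Hence $\|\hat\tau_n-\tilde\tau\|_I<h^p$ with probability tending to one. Lemma 7.3(a) and the bound on $\|\zeta\|$ finish the proof. ∎

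### Proof of Theorem 3.4

Let $\gamma^2$ be the maximal risk, which we may assume finite. Let $b_t$ be the bias of $\hat F$ under the point mass at $t$, so that $\|b_t\|\le\gamma$. By linearity, the bias under any $F$ is $\int b_t\,dF(t)$. In the family (6.1), it follows that

$$\frac{\partial}{\partial\theta_\nu}E_\theta\hat\theta_\nu=1+\int\frac{\langle b_t,\phi_\nu\rangle}{\|\phi_\nu\|^2}\,\partial_1\cdots\partial_d\phi_\nu(t)\,dt\ge1-C\gamma h^{-d/2}.$$

So either $\gamma^2\ge ch^d$, or all these derivatives are at least $1/2$. In the second case, the Cramér–Rao inequality at $\theta=0$, (6.2) and Lemma 7.1 give

$$\gamma^2\ge ch^d\sum_\nu I_\nu^{-1}\ge\frac{ch^dm^{2d}}{\sum_\nu I_\nu}\ge\frac{ch^{r-d}}n.$$

Choose $h\asymp n^{-1/(2d-r)}$, and note that $2d-r=3d-K$. ∎

## 7. Technical lemmas

**Lemma 7.1.** *In the family (6.1), every scheme with $K\ge d$ examinations and gap $\delta$ satisfies*

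$$\sum_\nu I_\nu(\theta)\le Cn\max(h,\delta)^{-r}.$$

*If $K<d$, every $I_\nu$ is zero.*

*Proof.* Fix $\xi$. There are finitely many possible records of reports. A given record occurs exactly when each subject $k$ has its event times in a rectangle $R_k$, so its probability is $\prod_kF_\theta[R_k]$. Each factor is affine in $\theta$, and whether it vanishes does not depend on $\theta$. Differentiating the log likelihood twice gives

$$I_\nu=\sum_kE_\theta\bigl(\phi_\nu[R_k]/F_\theta[R_k]\bigr)^2,$$

where $\phi_\nu[R]$ is the mixed increment of $\phi_\nu$ over $R$.

Now also fix the event times of all subjects other than $k$. The record is then determined by the reports on subject $k$. The possible $R_k$ thus partition $\mathbb R^d$ into at most $2^{dK}$ rectangles, and the conditional expectation of the $k$th term is $\sum_R\phi_\nu[R]^2/F_\theta[R]$.

Let $R=\prod_i(u_i,v_i]$ be one of these rectangles. It contributes nothing unless it meets the cube in positive volume, and then

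$$\sum_\nu\frac{\phi_\nu[R]^2}{F_\theta[R]}\le\frac1b\prod_i\beta_i,\qquad\beta_i=\frac{\sum_a\{\psi_{i,a}(v_i)-\psi_{i,a}(u_i)\}^2}{|(u_i,v_i]\cap[0,1]|}.$$

Let $k_i$ be the number of endpoints of side $i$ that lie in $H_i$. These endpoints are examination times and the $H_i$ are disjoint, so $\sum_i k_i\le K$.

- If $k_i=0$, then $\beta_i=0$.
- If $k_i=1$ and $\beta_i\ne0$, the side joins the middle third of $H_i$ to the complement of $H_i$. So $\beta_i\le C$.
- If $k_i=2$, the side has length $w\ge\delta$, and $\beta_i\le C\min(1/w,w/h^2)\le C/\max(h,\delta)$.

A nonzero product requires every $k_i\ge1$. This is impossible if $K<d$, and otherwise leaves at most $r$ indices with $k_i=2$. ∎

**Lemma 7.2.** *Consider finitely many independent samples, indexed by $S$, each i.i.d. with values in $\{-1,0,1\}$. Let $Z_S$ be the sum of sample $S$ and $N_S$ its number of nonzero terms. Suppose $EZ_S=z$ for all $S$, and put $\mu=\min_SEN_S$. Let $\hat S$ minimize $N_S$, with ties broken in a fixed order. For $\lambda\ge1$, the estimator $\hat z=Z_{\hat S}1\{Z_{\hat S}^2>\lambda N_{\hat S}\}$ satisfies*

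$$E(\hat z-z)^2\le C\lambda\{\min(z^2,\mu)+|z|\}+C\mu e^{-\lambda/16},$$

*where $C$ depends only on the number of samples.*

*Proof.* Put $\mu_S=EN_S$, so that $|z|\le\mu_S$. If $\mu=0$, then $\hat z=z=0$. Otherwise put $N=N_{\hat S}$, $\bar z=zN/\mu_{\hat S}$ and $W=Z_{\hat S}-\bar z$.

Condition on all the counts. Then $Z_{\hat S}$ is a sum of $N$ independent signs and has mean $\bar z$. Thus $EW^2\le N$, and for $N\ge1$ Hoeffding's inequality gives $P(W^2>u)\le2e^{-u/(2N)}$.

We always have $|\hat z-\bar z|\le|W|+(\lambda N)^{1/2}$. If $\bar z^2\le\lambda N/4$, we also have

$$(\hat z-\bar z)^2\le\bar z^2+W^21\{W^2>\lambda N/4\}.$$

Use the second bound when it applies and the first otherwise. The conditional mean of $(\hat z-\bar z)^2$ is then at most

$$C\lambda\min(\bar z^2,N)+CNe^{-\lambda/16}.$$

To remove the conditioning, use $EN\le\mu$, the inequality $\min(\bar z^2,N)\le2\min(z^2,N)+2(\bar z-z)^2$, and

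$$E(\bar z-z)^2\le\sum_S\frac{z^2\operatorname{var}N_S}{\mu_S^2}\le\sum_S\frac{z^2}{\mu_S}\le C|z|.\qquad∎$$

**Lemma 7.3.** *In the setting of Theorem 3.3, for large $n$ and all $g\in\mathcal H$:*

(a) $\|g\|^2/3\le\|g\|_I^2\le Ch^{-1}\|g\|^2$;

(b) $\sum_\nu\|e_\nu\|^2\le Ch^{-1}$;

(c) $\|g-\Pi g\|\le C\|g\|$.

*Proof.* Identify $g$ with the $\mathbb R^3$-valued function

$$v\mapsto\bigl(g_0(\varrho(v_1),\varrho(v_2)),\ g_1(\varrho(v_1)),\ g_2(\varrho(v_2))\bigr)$$

on the torus $(\mathbb R/2\mathbb Z)^2$ with its uniform probability. This preserves the norm. Let $\Delta_{i,u}$ be the forward difference with step $u$ in coordinate $i$.

Write $\langle\cdot,\cdot\rangle_I=B+B'$, where $B'$ is the contribution of the quadrants and $B$ that of the rectangles with a finite side. Both forms are nonnegative. Quadrants have probability at least $c$, and their corners have bounded densities. So $|B'(g,g')|\le C\|g\|\|g'\|$.

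Suppose event 1 is examined twice. The two rectangles with a finite side have probabilities $|C'-C_1|\,w^-$ and $|C'-C_1|\,w^+$. Here $w^-$ and $w^+$ are the averages of $\partial_1F_0(\cdot,C_2)$ and $F_{0,1}'-\partial_1F_0(\cdot,C_2)$ between $C_1$ and $C'$. By (A1) and (A2), they are bounded above and away from zero, and are Lipschitz in $V$ uniformly in $U$. Up to sign, $g$ changes the two probabilities by $\Delta_{1,U}g_0$ and $\Delta_{1,U}(g_1-g_0)$.

The factor $|C'-C_1|$ cancels against (2.1). Event 2 is symmetric, so

$$B(g,g')=\sum_{i=1}^2E\bigl[U^{-1}\Delta_{i,U}g(V)^{\mathsf T}\,W_i(V,U)\,\Delta_{i,U}g'(V)\bigr].\tag{7.1}$$

The symmetric matrices $W_i$ are bounded, positive definite and Lipschitz in $V$, all uniformly. (One component of $\Delta_{i,U}g$ is identically zero, and we set its diagonal entry to 1.) We use (7.1) to define $B$ for all square integrable $\mathbb R^3$-valued functions on the torus.

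(a) The upper bound follows from $U\ge h$. Given the schedule, each of $g_0(C_1,C_2)$, $g_1(C_1)$ and $g_2(C_2)$ is the conditional mean of $\dot g$ times an observed indicator. The Cauchy–Schwarz inequality gives the lower bound.

(b) Let $\hat g(k)$, $k\in\mathbb Z^2$, be the Fourier coefficients of $g$. We have

$$E\{U^{-1}\sin^2(\pi k_iU/2)\}\ge ch^{1/2}\min(|k_i|,m)^{3/2}.$$

To see this, restrict $U$ to $[1/(2|k_i|),1/|k_i|]$ if $1\le|k_i|\le m/2$, and to $[h,2h]$ if $|k_i|>m/2$. With (7.1) and (a), this gives

$$\|g\|_I^2\ge c\sum_k\bigl\{1+h^{1/2}\min(|k|,m)^{3/2}\bigr\}|\hat g(k)|^2.$$

For $|k|\le m$, Bessel's inequality therefore yields

$$\sum_\nu|\hat e_\nu(k)|^2\le\frac C{1+h^{1/2}|k|^{3/2}}.$$

These bounds sum to at most $Cm$. The frequencies $|k|>m$ contribute at most $Ch$ for each $\nu$, hence at most $Cm$ in all.

(c) We use the Aubin–Nitsche duality argument [see Brenner and Scott (2008)], with regularity supplied by Nirenberg's method of difference quotients. Define

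$$\Lambda=h^{-1}\sum_{i=1}^2\int_h^{2h}\Delta_{i,u}^*\Delta_{i,u}\,du.$$

This operator preserves $\mathcal H$, and its Fourier multiplier is comparable to $\min(1,h^2|k|^2)$. Restricting (7.1) to $U\in[h,2h]$ gives $B(f,f)\ge ch^{-1}\langle f,\Lambda f\rangle$.

Let $\Delta$ be a difference with step at most $2h$, and let $W=W_i(\cdot,U)$. We have $\Delta(Wf)=\widetilde W\Delta f+(\Delta W)f$, where $\widetilde W$ is a translate of $W$ and $|\Delta W|\le Ch$. Hence

$$\langle Wf,\Delta^*\Delta f\rangle\ge c\|\Delta f\|^2-Ch^2\|f\|^2.$$

Differences commute, so taking $f=\Delta_{i,U}z$ in (7.1) gives

$$B(z,\Delta^*\Delta z)\ge cB(\Delta z,\Delta z)-Ch^2B(z,z).$$

Averaging over the differences in $\Lambda$, we obtain

$$B(z,\Lambda z)\ge ch^{-1}\|\Lambda z\|^2-Ch^2B(z,z).\tag{7.2}$$

Put $\chi=g-\Pi g$. By (a), there is $z\in\mathcal H$ with $\langle z,f\rangle_I=\langle\chi,f\rangle$ for all $f\in\mathcal H$, and $\|z\|+\|z\|_I\le C\|\chi\|$. Then

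$$B(z,\Lambda z)=\langle\chi,\Lambda z\rangle-B'(z,\Lambda z)\le C\|\chi\|\|\Lambda z\|.$$

Together with (7.2), this gives $\|\Lambda z\|\le Ch\|\chi\|$.

The part of $z$ with frequencies $|k|>m$ has norm at most $C\|\Lambda z\|$. The remaining part has second derivatives of norm at most $Ch^{-2}\|\Lambda z\|$. By (S1), some $z_n\in\mathcal V_n$ therefore satisfies $\|z-z_n\|\le Ch\|\chi\|$. Since $\chi$ is $I$-orthogonal to $\mathcal V_n$, part (a) gives

$$\|\chi\|^2=\langle z-z_n,\chi\rangle_I\le\|z-z_n\|_I\|g\|_I\le Ch^{-1}\|z-z_n\|\|g\|\le C\|\chi\|\|g\|.\qquad∎$$

**Lemma 7.4.** *Under* (A1) *and* (A2)*, there is $c_2>0$ such that, for large $n$, every $\tau\in\mathcal V_n$ with $\|\tau-\tau_0\|_\infty\le c_2h^2$ belongs to $\Theta_n$.*

*Proof.* Every $\tau=(F,F_1,F_2)\in\mathcal V_n$ has a representation (2.2) with real weights that sum to one. We check their signs.

The weight of a product of two densities is a mixed second difference of neighboring $B$-spline coefficients of $F$. On the supports involved, $F$ is within $c_2h^2+Ch^3$ of a quadratic Taylor polynomial of $F_0$. That polynomial has a constant mixed derivative, bounded below by (A2), so its corresponding weight is at least $ch^2$. By (S3), the weight of $F$ is positive when $c_2$ and $h$ are small.

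The weight of a product of a density and a point mass is a first difference of coefficients of one of

$$F(0,\cdot),\qquad F(\cdot,0),\qquad F_2-F(1,\cdot),\qquad F_1-F(\cdot,1).$$

For $\tau_0$, these functions have derivatives bounded below, by (A2). Comparison with their linear Taylor polynomials shows that the weight is at least $ch-Ch^2$.

The four remaining weights are

$$F(0,0),\quad F_1(0)-F(0,1),\quad F_2(0)-F(1,0),\quad1-F_1(1)-F_2(1)+F(1,1).$$

Each is within $Ch^2$ of its value at $\tau_0$, which is positive by (A2). ∎
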